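# Objective Bayesian Nets for Discretised Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract**

An objective Bayesian net integrates consistent datasets by representing the maximum entropy probability function that agrees with them all. Continuous variables must first be cut into bins. Does the choice of bins cease to matter as the bins become small? We show that this is guaranteed exactly when the sets of measured variables form an acyclic hypergraph. For every other pattern of measurement, we construct consistent datasets for which (i) equal-width and equal-frequency binning disagree in the limit, although every dataset has an infinitely differentiable density; (ii) every joint distribution that fits the data is a limit of objective Bayesian nets; and (iii) repeatedly halving the bins makes the probability of a fixed event oscillate between 0 and 1.

## 1. Introduction

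Studies of a single population often record different, overlapping sets of variables. Landes and Williamson (2022) integrate such datasets by means of an *Objective Bayesian Net* (OBN), which represents the maximum entropy function among those that match every dataset. Their variables are discrete. For continuous quantities, such as doses and concentrations, they suggest discretising, provided that a suitable discretisation can be found. Is every sufficiently fine discretisation suitable?

There is good reason to expect so. Maximum entropy methods are known to depend on how the possibilities are described, as in Bertrand's paradox: equivocating over a length differs from equivocating over its square. In data integration, however, every variable is measured, so its distribution is fixed by the evidence. Maximising entropy then amounts to minimising divergence from independence, which is unaffected by rescaling the variables. The usual source of the paradox is absent.

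We show that the paradox returns nonetheless, and we determine exactly which patterns of measurement admit it. The cause is an exact relation between the variables, which may be invisible in each dataset taken alone.

Section 2 discusses earlier work and Section 3 states the characterisation. Section 4 gives conditions under which the bins do not matter. In Section 5 we show that, for singular data, the bins can decide everything that the data leave open. Section 6 contains the main construction, in which all datasets have smooth densities. The two longer proofs are in the appendices.

The contributions are (a) a characterisation of the patterns of measurement for which OBNs always have a continuous limit, (b) a proof that smoothness of the datasets does not enlarge this class, even if only the two standard binning rules are allowed, and (c) examples in which the dependence on the bins is as great as it could be.

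## 2. Related Work

Three lines of research bear on our question.

First, there is the marginal problem. Vorob'ev (1962) identified the patterns for which marginals that agree on overlaps always have a joint extension. These are the acyclic hypergraphs of Beeri et al. (1983), for which the discrete maximum entropy extension has a product formula (Malvestuto, 1988). Our data are always assumed to have an extension, so the obstruction here is a different one. Gladkov et al. (2022, Remark 2.10) observe that pairwise marginals can force an additive relation between three variables, because they determine its mean square. We use this observation, together with an integer version familiar from hypermetric inequalities (Deza and Laurent, 1997).

Second, there is the theory of information projections (Csiszár, 1975) and their approximation (Borwein and Lewis, 1991; Bedford and Wilson, 2014). The closest work is that of Kojadinovic and Martini (2025), who solve the discretised problem with overlapping margins on a fixed grid. They leave asymptotics in the grid size to future work, and set aside the case in which every extension has infinite divergence. Our counterexamples fall under that case. The positive results of Section 4 use standard arguments; the novelty lies in Sections 5 and 6.

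Third, Halpern and Koller (2004) show that representation dependence is hard to avoid for inference procedures defined on general constraints. Our constraints are much more special, since they fix the whole distribution of every variable.

We also borrow three devices from other subjects: margin-preserving moves (Diaconis and Sturmfels, 1998), competition at alternating scales as a source of non-convergence (Chazottes and Hochman, 2010), and the chromatic subdivision of a simplex (Herlihy and Shavit, 1999).

## 3. The Discretisation Problem

### 3.1 Notation and Motivation

**Definition 1** (Designs and Data). Let $V$ be a finite set of variables, each with values in a compact interval. A *design* is a family $V_1,\dots,V_h$ of subsets with union $V$. *Data* consist of a Borel probability measure $P_i^*$ on the values of each $V_i$. Let $\mathbb E$ be the set of joint distributions with these marginals. The data are *consistent* if $\mathbb E\neq\emptyset$, and *smooth* if every $P_i^*$ has an infinitely differentiable density. We write $\pi$ for the product of the one-variable distributions.

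Like Landes and Williamson, we ignore sampling error. Entropy $H$ and Kullback–Leibler divergence $D$ use natural logarithms.

**Definition 2** (Grids). A *grid* $\gamma$ cuts the range of each variable into finitely many intervals, called *bins*. A *cell* is a product of bins. The *mesh* is the least $\delta$ such that each bin lies, up to a set of probability zero, in an interval of length $\delta$. The *equal-width* grid $\mathrm{EW}_m$ cuts at the multiples of $1/m$. For atomless variables, the *equal-frequency* grid $\mathrm{EF}_m$ gives each variable $m$ equally probable bins.

A probability function on the cells is *feasible* if it agrees with every binned dataset. Let $P^\dagger_\gamma$ be the unique feasible function with maximum entropy. This is the function that an OBN represents, and our results do not depend on how the net is computed. To compare grids, we spread the mass of each cell in proportion to $\pi$. As the mesh tends to zero, every weak limit point of $P^\dagger_\gamma$ belongs to $\mathbb E$.

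**Definition 3** (Grid Independence). Consistent data are *grid-independent* if $P_\gamma^\dagger$ converges weakly to one and the same distribution along every sequence of grids whose mesh tends to zero.

**Example 4.** Let $W$ be uniform on $[0,1]$. Let each of $A_1,A_2,A_3$ equal $2W$ or $-W$, according to its own fair coin, and let three datasets measure the three pairs. By the calculation in Section 5, the OBN gives the event $A_1A_2A_3>0$ probability $1/2$ on $\mathrm{EF}_{2m}$ and probability
$$\tfrac12\left(1+\tanh(\tfrac18\log 2)\right)\approx0.543$$
on $\mathrm{EW}_m$, however large $m$ is.

### 3.2 The Characterisation

**Definition 5.** A design is *acyclic* if it can be ordered so that, for each $i>1$, the set $C_i:=V_i\cap(V_1\cup\dots\cup V_{i-1})$ lies in some $V_j$ with $j<i$. Otherwise it is *cyclic*.

The centred collections of Landes and Williamson (2022, Definition 22), in which one dataset measures all the shared variables, are acyclic. For three datasets the two notions coincide.

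**Theorem 6.** *For every design, the following are equivalent:*

1. *the design is acyclic;*
2. *all consistent data are grid-independent;*
3. *all consistent smooth data are grid-independent.*

Proposition 8 shows that 1 implies 2, which trivially implies 3. Theorem 12 shows that 3 implies 1.

Two kinds of cyclic design suffice for the counterexamples. In a *cycle*, at least three variables are arranged in a ring and the datasets measure adjacent pairs. In a *leave-one-out design* on $N\geq3$ variables, the datasets measure all subsets of size $N-1$. The triangle is of both kinds.

**Lemma 7.** *Every cyclic design has a set $U\subseteq V$ such that the maximal sets among the $V_i\cap U$ form a cycle or a leave-one-out design. If consistent data on $U$ are extended by making each other variable independent of all the rest, then $P_\gamma^\dagger$ is extended in the same way.*

**Proof:** Join two variables when some dataset measures both. A design is acyclic if and only if this graph is chordal and each of its cliques lies in a dataset (Beeri et al., 1983). So take for $U$ a chordless cycle of length at least four, or a minimal clique lying in no dataset. For the second claim, the product extension is feasible, and it has maximum entropy by subadditivity. ■

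## 4. Grid-Independent Data

**Proposition 8.** *Consistent data on an acyclic design are grid-independent.*

**Proof:** Define $P^\dagger$ by drawing $V_1$ from $P_1^*$ and then, successively, $V_i\setminus C_i$ from $P_i^*(\cdot\mid C_i)$. By induction, $P^\dagger\in\mathbb E$. The same recipe applied to the binned data yields $P_\gamma^\dagger$, since the result is feasible and attains the chain-rule bound $H(V_1)+\sum_{i>1}H(V_i\mid C_i)$.

Let $f_{i,\gamma}$ be uniformly bounded functions of the bins of $V_i$ which converge to $f_i$ in $L^1(P_i^*)$ as the mesh tends to zero. We claim that
$$E_{P_\gamma^\dagger}\prod_i f_{i,\gamma}\longrightarrow E_{P^\dagger}\prod_i f_i .$$
This is clear for $h=1$. For $h>1$, summing out $V_h\setminus C_h$ replaces $f_{h,\gamma}$ by its conditional expectation given the bins of $C_h$. On functions of $C_h$, conditioning on these bins converges strongly in $L^1$ to the identity: it does so on continuous functions, and it is a contraction. Hence the new factor converges in $L^1$ to $E[f_h\mid C_h]$. Absorb it into a factor $f_{j,\gamma}$ with $j<h$ and $C_h\subseteq V_j$, and apply induction.

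Continuous $f_i$ are uniformly approximated, off null sets, by functions of the bins. Their products span a dense space of continuous functions, so weak convergence follows. ■

**Proposition 9.** *On any design, the data are grid-independent if $D(P\|\pi)<\infty$ for some $P\in\mathbb E$.*

**Proof:** The one-variable marginals are fixed, so $P_\gamma^\dagger$ minimises divergence from the binned $\pi$ among feasible functions. Spreading mass in proportion to $\pi$ preserves this divergence, and binning cannot increase divergence. Thus $D(P_\gamma^\dagger\|\pi)\le D(P\|\pi)$ for every $P\in\mathbb E$. By lower semicontinuity, every limit point minimises $D(\cdot\|\pi)$ on $\mathbb E$. The minimum is finite, so the minimiser is unique by strict convexity. Compactness gives convergence. ■

**Corollary 10.** *Consistent data with continuous densities become grid-independent if each dataset is mixed with the uniform distribution in the same proportion $\varepsilon>0$.*

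**Proof:** Take densities relative to the uniform distribution. Let $P\in\mathbb E$, and let $f$ be the density obtained by spreading its mass uniformly within the cells of $\mathrm{EW}_m$. For $S$ contained in a dataset, let $e_S$ be the marginal density of $P$ on $S$ minus that of $f$. Then $e_S\to0$ uniformly as $m\to\infty$. Put
$$e:=\sum_{\emptyset\ne J\subseteq\{1,\dots,h\}}(-1)^{|J|+1}e_{\bigcap_{j\in J}V_j}.$$
Its marginal on $V_i$ is $e_{V_i}$, because the terms for $J\not\ni i$ and $J\cup\{i\}$ cancel. For large $m$, $(1-\varepsilon)(f+e)+\varepsilon$ is therefore a bounded probability density fitting the mixed data. Their one-variable densities are at least $\varepsilon$, so Proposition 9 applies. ■

Smooth counterexamples must thus lie on the boundary of the set of consistent data. Exact relations between variables put them there.

## 5. Singular Datasets

We first drop smoothness and show how complete the failure can be.

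**Theorem 11.** *Fix a cyclic design.*

*(a) There are consistent data such that every member of $\mathbb E$ is the limit of $P^\dagger_\gamma$ along some sequence of grids whose mesh tends to zero. Here $\mathbb E$ contains mutually singular distributions.*

*(b) There are consistent data, with every variable uniform on $[0,1]$, and an event whose OBN probability on the grids with $2^m$ equal bins has lower limit $0$ and upper limit $1$. The event depends only on which variables exceed $1/2$.*

**Proof:** We use Lemma 7, taking the variables outside $U$ to be constant in (a) and uniform in (b). A longer cycle reduces to the triangle by making all but two adjacent variables equal and binning these copies alike. So consider a leave-one-out design on $A_1,\dots,A_N$, with $N\ge3$. Every pair of variables is measured.

The distributions of signs $S\in\{\pm1\}^N$ whose marginals on $N-1$ coordinates are all uniform are
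$$\Pr(S=s)=2^{-N}(1+t\,s_1\cdots s_N),\qquad -1\le t\le1. \tag{1}$$
Their entropy has derivative $-\operatorname{artanh}t$. Hence
$$H(S)+\theta t\quad\text{is maximised at}\quad t=\tanh\theta. \tag{2}$$

(a) Generate the data by $A_i=S_iW$, with $W$ uniform on $[0,1]$ and independent fair signs. The pair marginals force all the $|A_i|$ to be equal. So the members of $\mathbb E$ are exactly those obtained by drawing $S$, given $W=w$, from (1) with a measurable parameter $t(w)$. The choices $t\equiv1$ and $t\equiv-1$ are mutually singular.

Cut $[0,1]$ into equal intervals $J_1,\dots,J_m$. For each $j$ choose $\epsilon_j\in\{\pm1\}$ and a sign vector $\sigma^j$ with product $-\epsilon_j$. For the variable $A_i$, make $\sigma_i^jJ_j$ a single bin and cut $-\sigma_i^jJ_j$ into $R$ equal bins.

Under a feasible function, all variables have the same index $j$, which is uniformly distributed. Given $j$, the signs follow (1) with some parameter $t_j$. Given also $S=s$, one cell is possible if $s=\sigma^j$, and $R$ cells otherwise. The entropy given $j$ is thus at most
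$$H(S\mid j)+\left(1-2^{-N}+2^{-N}\epsilon_jt_j\right)\log R .$$
The member of $\mathbb E$ with $t(w)=t_j$ on $J_j$ attains these bounds. By (2), the OBN has
$$t_j=\epsilon_j\tanh(2^{-N}\log R).$$

Given a target function $t$, take $R=m$ and choose the $\epsilon_j$ successively so that $\frac1m\sum_{j\le l}\epsilon_j$ stays within $2/m$ of $\int_0^{l/m}t$. The step functions with values $t_j$ are bounded, and their integrals over $[0,w]$ converge to those of $t$. The OBNs therefore converge to the target.

(b) Choose an infinite sequence $\epsilon_j\in\{\pm1\}$, and vectors $\sigma^j$ as above. Let the first binary digit of $A_i$ record a fair sign $S_i$. Let digit $j+1$ be a common bit $W_j$ if $S_i\neq\sigma^j_i$, and a private bit $W_{ij}$ otherwise. All signs and bits are fair and independent, so each $A_i$ is uniform.

Use $2^{m+1}$ equal bins. Under a feasible function, given $S=s$, the variables with $s_i\ne\sigma_i^j$ agree in digit $j+1$. Hence the entropy is at most
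$$H(S)+\log2\cdot\sum_{j\le m}\left(\tfrac N2+\Pr(S\ne\sigma^j)\right).$$
Drawing the signs from (1) in the construction is feasible and attains this bound, for every $t$. By (2), the OBN has
$$t=\tanh\Big(2^{-N}\log 2\cdot\sum_{j\le m}\epsilon_j\Big).$$
Choose the partial sums of the $\epsilon_j$ to be unbounded above and below. The event $S_1\cdots S_N=1$ has probability $(1+t)/2$, as required. ■

In (a), maximising entropy on fine grids excludes nothing that consistency had not already excluded. Part (b) shows that a binning convention does not solve the problem, if it cuts a uniform variable into equal parts.

## 6. Smooth Datasets

In Section 5, the exact relations were visible in the datasets. We now hide them.

**Theorem 12.** *For every cyclic design there are consistent smooth data, an event $G$ and an integer $m_0$ such that*
$$P^\dagger_{\mathrm{EF}_m}(G)=\tfrac12\ \text{ whenever } m_0\mid m,\qquad\text{but}\qquad \limsup_{m\to\infty}P^\dagger_{\mathrm{EW}_m}(G)<\tfrac12 .$$
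*Both sequences of grids have mesh tending to zero, and the data are not grid-independent.*

### 6.1 The Construction

By Lemma 7 we work on $U$. Each other variable is given a smooth density which is positive exactly on an open interval. The data on $U$ are produced as follows.

> **Input:** A linear subspace of $\mathbb R^U$ on which the variables of each dataset form a coordinate system; finite-valued random *labels* $(L_A)_{A\in U}$ with rational probabilities; a positive integer *stretch* $r_A(\ell)$ for each value $\ell$ of $L_A$.
>
> 1) Draw $(W_A)$ from the subspace, independently of the labels, with a smooth density which is positive exactly on the open ball of radius $1/2$ about $0$.
> 2) Choose integers $o_A(\ell)$ so that, for each $A$, the intervals $[o_A(\ell)-r_A(\ell),\,o_A(\ell)+r_A(\ell)]$ are disjoint.
> 3) Put $A:=o_A(L_A)+r_A(L_A)W_A$.
>
> **Output:** The marginals of this *generating distribution* on the datasets.

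The output is consistent. It is smooth, because each dataset is a finite mixture of invertible affine images of a smooth density. We call the bin in which a variable falls its *report*.

On $\mathrm{EW}_m$, the variable $A$ reports $L_A$ and $\lfloor m\,r_A(L_A)W_A\rfloor$.

Let $m_0$ be a common denominator of the label probabilities. On $\mathrm{EF}_m$ with $m_0\mid m$, the variable $A$ reports its label $\ell$ and which of $m\Pr(L_A=\ell)$ equally probable intervals contains $W_A$. The mesh tends to zero, and the stretches play no role. So any variable-by-variable relabelling which preserves the joint distribution of the labels also preserves the binned data. By uniqueness, it preserves $P^\dagger_{\mathrm{EF}_m}$.

### 6.2 Cycles

Let the cycle be $A_0,A_1,\dots,A_{k+1}$, with $k\geq1$. Use the subspace
$$W_{j+1}=W_j+W_0,\qquad 1\le j\le k.$$
*Mark* $A_0,A_1,A_2$ if $k=1$, and $A_0,A_2$ if $k\ge2$. The marked variables have independent fair signs as labels, with stretch $2$ for $+1$ and stretch $1$ for $-1$. The others have a constant label and stretch $1$.

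**Proposition 13.** *On $\mathrm{EW}_m$, the OBN probability that the signs have product $1$ converges. The limit exceeds $1/2$ if $k=1$, and is less than $1/2$ if $k\ge2$.*

The proof is in Appendix A. Rounding the equations of the subspace produces carries, whose distribution does not degenerate as the bins shrink. We show that the limiting behaviour of the carries and signs is governed by a finite maximum entropy problem.

### 6.3 Leave-One-Out Designs

Let $|U|=N\ge4$, and use the subspace $\sum_AW_A=0$. Let $\Omega$ be the set of pairs consisting of an ordered partition of $U$ into non-empty blocks and a bit. Draw a member of $\Omega$ uniformly.

The label of $A$ is the union $D_A$ of the blocks up to and including its own, together with the bit if $D_A=U$. The label $(U,0)$ has stretch $1$, and all other labels have stretch $R$.

Under a feasible function, any two labels that occur together also occur together in the data. So the sets $D_A$ form a chain. Since $A\in D_A$, the largest of them is $U$. Thus some variable shows a bit, and all bits shown agree. Call their common value $B$.

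**Proposition 14.** *If $R$ is large enough, then $P^\dagger_{\mathrm{EW}_m}(B=1)\le\frac12-\frac1{2|\Omega|}$ for all $m$.*

The proof is in Appendix B.

### 6.4 Consequences

**Proof of Theorem 12:** For cycles, let $G$ say that the product of the signs is $-1$ if $k=1$, and $+1$ if $k\geq2$. For leave-one-out designs with $N\ge4$, let $G$ say that some variable shows the bit $1$. Reversing one sign, or the bit, preserves the label distribution, so $P^\dagger_{\mathrm{EF}_m}(G)=1/2$. Propositions 13 and 14 give the inequality.

Different labels occupy disjoint closed intervals. So the indicator of $G$ agrees with a continuous function on the support of every distribution concerned, and the two sequences have no common weak limit. ■

This completes the proof of Theorem 6. The gap may be small, but it grows with the number of variables.

**Corollary 15.** *For every $\varepsilon>0$, there are three consistent smooth datasets and an event whose OBN probability exceeds $1-\varepsilon$ on $\mathrm{EW}_m$ and is below $\varepsilon$ on $\mathrm{EF}_m$, for all large even $m$.*

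**Proof:** Take $n$ independent copies of the triangle, and let each of three datasets measure the corresponding pair in every copy. By subadditivity, the OBN is the product of those of the copies. Choose $c$ strictly between $\lim P^\dagger_{\mathrm{EW}_m}(G)$ and $1/2$. Consider the event that $G$ occurs in fewer than $cn$ copies. Chebyshev's inequality gives the result for large $n$. ■

## 7. Concluding Remarks

For acyclic designs, including all centred collections, OBNs extend to continuous variables without ambiguity. For cyclic designs they do so whenever some joint distribution fitting the data has finite divergence from independence. That condition cannot be replaced by smoothness of the individual datasets, for any cyclic design.

Three questions remain open: (i) which individual data on a cyclic design are grid-independent; (ii) whether Theorem 12 holds with strictly positive or analytic densities; and (iii) how large the disagreement can be for smooth data on just three variables.

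## Appendix A. Proof of Proposition 13

Call a function of the reports *local* if it is a sum of functions each depending on a single dataset. A local function has the same expectation under all feasible functions.

### A.1 Types and Moves

Write $mW_j=z_j+u_j$, with $z_j\in\mathbb Z$ and $0\le u_j<1$. An unmarked variable reports $z_j$. A marked variable reports $(z_j,g_j)$, where $g_j=0$ if its sign is $-1$. If its sign is $+1$, then $g_j=\pm1$ records the half of $[0,1)$ containing $u_j$. We let $g_j=1$ stand for the upper half when $j=0,1$, and for the lower half when $j=2$.

Define the *carries* $T_j:=z_{j+1}-z_j-z_0$ for $1\le j\le k$, and put $\kappa_j:=2T_j-1$. The identity
$$\sum_jT_j^2=\sum_j(z_{j+1}-z_j)^2-2z_0(z_{k+1}-z_1)+kz_0^2$$
shows that $\sum_jT_j(T_j-1)$ is local. This function is non-negative, and it vanishes under the generating distribution. Hence every feasible function is supported on the set $Z$ of report vectors with all carries in $\{0,1\}$. In $Z$ we allow the $z_j$ to be arbitrarily large or small.

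A point of $Z$ is specified by its *position* $x=(z_0,z_1)\in\mathbb Z^2$ and its *type* $y=(T,g)$. The set $Y$ of types is finite and does not depend on $m$.

Let $p$ be the distribution of the type when $(u_0,u_1)$ is uniform on the unit square, $u_{j+1}=u_j+u_0 \bmod 1$, and the signs are independent and fair. Let $\rho$ be the density of $(W_0,W_1)$. The binned generating distribution $P_m$ satisfies
$$m^2P_m(x,y)=\rho(x/m)\,p(y)+o(1) \tag{3}$$
uniformly. Call a type $y$ *null* if $p(y)=0$.

Under $p$, each pair $(u_0,u_j)$ with $j\geq1$ is uniform on the square, as is $(u_1,u_2)$. Also, $T_j=1$ if and only if $u_0+u_j\ge1$, if and only if $u_{j+1}<u_0$. It follows that
$$\begin{gathered}E_p[\kappa_j\mid g_0]=g_0/2,\qquad E_p[\kappa_1\mid g_2]=g_2/2,\\ E_p[\kappa_1\mid g_1]=g_1/2\ \ (k=1),\qquad E_p[\kappa_2\mid g_2]=-g_2/2\ \ (k\ge2).\end{gathered}\tag{4}$$

A *move* is a finitely supported function $\mu:Z\to\mathbb R$ whose dataset marginals all vanish. Translating the position adds a constant to each $z_j$, so translates of moves are moves. Put $\bar\mu(y):=\sum_x\mu(x,y)$.

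Let $\mathcal F$ be the space of functions on $Y$ orthogonal to every $\bar\mu$. It contains every function of the type that is local.

**Lemma 16.** *(a) There is a move $\nu$ which is non-negative at all points of null type and has $\bar\nu(y)>0$ for every null $y$.*

*(b) If $k=1$, then $\mathcal F$ is spanned by the functions of two of $\kappa_1,g_0,g_1,g_2$. If $k\ge2$, then $\mathcal F$ consists of the functions*
$$\sum_jc_j\kappa_j+a(g_0)\sum_j\kappa_j+b(g_2)(\kappa_1-\kappa_2)+d(g_0)+f(g_2). \tag{5}$$

**Proof:** The functions listed in (b) are local. For $k=1$, this is because $\kappa_1$ is affine in $z$ and all pairs are measured. For $k\geq2$, use also $\sum_jT_j=z_{k+1}-z_1-kz_0$ and $T_1-T_2=2z_2-z_1-z_3$. It remains to prove (a) and the reverse inclusion.

Call a move *admissible* if it is non-negative at all points of null type. Call a type *reachable* if it is non-null, or if some admissible move is positive at a point of that type. For (a) it suffices to show that every type is reachable, and to add up the witnesses.

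Suppose that a move is negative only at points of reachable type. Adding large multiples of translates of admissible moves makes it admissible, without lowering it at any point of null type. Hence every type at which it is positive is reachable.

*First case: $k=1$.* Choose two reports for each variable. If all eight combinations lie in $Z$, their alternating sum is a move. We use two kinds of such cube.

- Fix $z_i,z_j$, and let each of $g_i,g_j$ range over $0$ and one non-zero value. Give the third variable $g=0$, and let its integer part range over the two values allowed in $Z$.
- Fix $z_0,z_1,z_2$, and let each $g_j$ range over $0$ and one non-zero value.

By (4), types with at most one non-zero $g_j$ are non-null. If exactly two are non-zero, then at least one value of $T_1$ gives a non-null type, since the $u_j$ are pairwise independent. So cubes of the first kind have at most one null corner, and these types are reachable. Cubes of the second kind then reach the remaining types.

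Let $F\in\mathcal F$. Cubes of the second kind show that, for each $T_1$, $F$ is a sum of functions of two of the $g_j$. Cubes of the first kind show that its mixed differences in $g_i,g_j$ do not depend on $T_1$. This proves (b).

*Second case: $k\ge2$.* In each of the following exchanges, the two new points minus the two old points form a move.

- (E1) Take two types with the same $g$, and let $2\le j\le k$. Position them with the same $z_0,z_j$, and exchange the reports of $A_1,\dots,A_{j-1}$. This exchanges $T_1,\dots,T_{j-1}$.
- (E2) Take two types with the same $T_1-T_2$. Position them with the same $z_1,z_2,z_3$, and exchange $g_2$.
- (E3) Take two types with the same $\sum_jT_j$. Position them with the same $z_0,z_1,z_{k+1}$, and exchange $g_0$.

Fix $g$ with $g_0g_2=0$. Given this $g$, each carry takes both values with positive probability under $p$. If $g_2=0$, this follows from (4). If $g_0=0$, then for fixed $u_2\in(0,1)$ all carries are $0$ when $u_0$ is near $0$, and all are $1$ when $u_0$ is near $1$.

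Using (E1) for $j=2,\dots,k$ in turn, we therefore reach every $T$ with this $g$. Applying (E2) to the types $(T,g_0,0)$ and $(T,0,g_2)$ then reaches $(T,g_0,g_2)$.

Let $F\in\mathcal F$. By (E1), $F$ is affine in $T$ for fixed $g$. By (E2), $F(T,g_0,g_2)-F(T,g_0,0)$ depends only on $g_2$ and $T_1-T_2$. By (E3), $F(T,g_0,0)-F(T,0,0)$ depends only on $g_0$ and $\sum_jT_j$. This gives (5). ■

### A.2 Passing to the Limit

Let $K$ be the set of probability functions on $Y$ which agree with $p$ on the expectation of every member of $\mathcal F$. Let $q$ be the member of $K$ with maximum entropy.

**Lemma 17.** *The function $q$ is strictly positive and $\log q\in\mathcal F$. The distribution of the type under $P^\dagger_{\mathrm{EW}_m}$ converges to $q$.*

**Proof:** For small $\delta>0$, $p+\delta\bar\nu$ is a strictly positive member of $K$. Since $-s\log s$ has infinite slope at $0$, $q$ is strictly positive too. Stationarity in each direction $\bar\mu$ gives $\log q\in\mathcal F$.

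The difference $P^\dagger_{\mathrm{EW}_m}-P_m$ is a move. So, by (3), every limit point of the type distributions belongs to $K$. The distribution of the position is fixed by a dataset, so the OBN maximises $H(y\mid x)$. Moreover, $H(y)\ge H(y\mid x)$. As $q$ is the unique maximiser in $K$, it suffices to construct feasible functions whose $H(y\mid x)$ is, in the limit, at least $H(q)$ up to an arbitrarily small error.

Since $q-p$ is orthogonal to $\mathcal F$ and $Y$ is finite, $q-p=\bar\mu$ for some move $\mu$. Fix $\varepsilon>0$. Choose continuous functions $\eta,\psi\ge0$, compactly supported in $\{\rho>0\}$, such that
$$\eta\le(1-\varepsilon)\rho,\qquad \int\eta\ge1-2\varepsilon,\qquad \psi=1\text{ on a neighbourhood of }\operatorname{supp}\eta.$$
Define
$$Q_m(x,y):=P_m(x,y)+m^{-2}\sum_{\lambda\in\mathbb Z^2}\Big(\eta(\lambda/m)\,\mu(x-\lambda,y)+\delta\,\psi(\lambda/m)\,\nu(x-\lambda,y)\Big).$$
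This has exactly the required marginals. By (3) and uniform continuity, $m^2Q_m(x,y)=v(x/m,y)+o(1)$ uniformly, where
$$v(w,y):=(\rho(w)-\eta(w))\,p(y)+\eta(w)\,q(y)+\delta\,\psi(w)\,\bar\nu(y).$$

We check that $Q_m\ge0$ when $\delta$ is small and $m$ is then taken large.

- Let $y$ be non-null. On a compact neighbourhood of $\operatorname{supp}\psi$ inside $\{\rho>0\}$, we have $v\geq\varepsilon\rho\,p(y)-\delta\psi|\bar\nu(y)|$, which is bounded away from zero. Elsewhere $Q_m=P_m$.
- Let $y$ be null. Where $\psi=1$, we have $v\ge\delta\bar\nu(y)>0$. Elsewhere the terms involving $\mu$ vanish, and all other terms are non-negative.

So $Q_m$ is feasible. For a non-negative vector $s$ on $Y$, put $\Phi(s):=-\sum_ys_y\log(s_y/\sum_{y'}s_{y'})$, with $\Phi(0)=0$. This function is continuous, non-negative, concave and homogeneous of degree one. Hence
$$H_{Q_m}(y\mid x)=\sum_x\Phi(Q_m(x,\cdot))\longrightarrow\int\Phi(v(w,\cdot))\,dw .$$
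As $\delta\to0$, the right-hand side tends to
$$\int\Phi\big((\rho-\eta)p+\eta q\big)\ \ge\ H(q)\int\eta\ \ge\ (1-2\varepsilon)H(q).$$
Since $\varepsilon$ was arbitrary, the lemma follows. ■

### A.3 The Finite Problem

It remains to examine the signs under $q$. Recall that a sign is $+1$ exactly when $g_j\ne0$.

*First case: $k=1$.* Write $\kappa=\kappa_1$. By Lemma 16, $K$ is specified by pair marginals: the $g_j$ are pairwise independent, they take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and $E[\kappa\mid g_j]=g_j/2$. These conditions are invariant under permuting the $g_j$ and under negating $(\kappa,g)$. So is $q$, by uniqueness. Averaging $\log q$ over these symmetries gives
$$\log q=\text{const}+a\kappa\sum_jg_j+b\sum_{i<j}g_ig_j+c\sum_{i<j}g_i^2g_j^2+d\sum_jg_j^2 .$$
Put $\alpha:=\tanh a$ and $\beta:=\tanh b$. Since $E_q[\kappa g_0]=\frac14$, we have $\alpha\ne0$.

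Suppose that exactly $l$ of the $g_j$ are non-zero, say the first $l$. Use $e^{as}=(1+\alpha s)\cosh a$ for $s=\pm1$, and likewise for $b$. Summing over $\kappa$, we find that the probability of $g$ is proportional to
$$(e^d\cosh a)^l\,(e^c\cosh b)^{\binom l2}\,w_l(g), \tag{6}$$
where $w_0=w_1=1$ and
$$\begin{aligned}w_2&=\zeta_2+(\beta+\alpha^2)\,g_0g_1,\\ w_3&=\zeta_3+(1+\beta)\big(\beta+\alpha^2(1+\beta+\beta^2)\big)\sum_{i<j}g_ig_j,\end{aligned}$$
with $\zeta_2:=1+\alpha^2\beta$ and $\zeta_3:=1+3\alpha^2\beta+3\alpha^2\beta^2+\beta^3$.

The constraint $E_q[g_0g_1]=0$ says that a combination, with positive coefficients, of
$$\beta+\alpha^2\qquad\text{and}\qquad\beta+\alpha^2(1+\beta+\beta^2)$$
vanishes. If $\beta\ge0$, both are positive. If $\beta\le-\alpha^2$, the first is non-positive and the second is negative. Hence $-\alpha^2<\beta<0$, and therefore
$$\zeta_3-\zeta_2^3=\beta^2(1-\alpha^2)\big(3\alpha^2+\beta(1+\alpha^2+\alpha^4)\big)>0 .$$

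The signs are fair and pairwise independent, so they follow (1) for some $t$. Let $q_l$ be the probability of a given sign pattern with $l$ positive signs. Summing (6) over the corresponding $g$ gives
$$\left(\frac{1+t}{1-t}\right)^4=\frac{q_3\,q_1^3}{q_2^3\,q_0}=\frac{\zeta_3}{\zeta_2^3}>1 .$$
So $t>0$, as claimed.

*Second case: $k\ge2$.* The reflection $u\mapsto1-u$ shows that $p$ is invariant under negating $(\kappa,g)$. So is $\mathcal F$, and hence so is $q$. Taking the even part of (5), we obtain
$$\log q=\text{const}+a\,g_0\sum_j\kappa_j+b\,g_2(\kappa_1-\kappa_2)+d\,g_0^2+f\,g_2^2$$
for constants $a,b,d,f$. By (4),
$$E_q\Big[g_0\sum_j\kappa_j\Big]=\frac k4,\qquad E_q[g_2(\kappa_1-\kappa_2)]=\frac12 .$$
If $a$ were zero, the first expectation would vanish by symmetry in $g_0$. So $a\ne0$, and likewise $b\ne0$.

Summing over the carries, the probability of $(g_0,g_2)$ is proportional to
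$$e^{dg_0^2+fg_2^2}\cosh(ag_0+bg_2)\cosh(ag_0-bg_2)\cosh^{k-2}(ag_0).$$
The odds ratio of the two signs is therefore
$$\frac{\cosh(a+b)\cosh(a-b)}{\cosh^2a\,\cosh^2b}=1-\tanh^2a\,\tanh^2b<1 .$$
Both signs are fair, so they agree with probability less than $1/2$. ■

## Appendix B. Proof of Proposition 14

We first find a second label distribution which fits the data and makes $B=1$ less likely. We then show that entropy favours $B=0$.

*First part.* On $\Omega$, let $\chi:=(-1)^{\text{number of blocks}+\text{bit}}$. Fix $A\in U$ and define an involution of $\Omega$ as follows.

- If $A$ shares its block, split it off as a singleton immediately before the rest of that block.
- If $\{A\}$ is a block other than the last, merge it with the next block.
- If $\{A\}$ is the last block, reverse the bit.

This involution negates $\chi$ and preserves the label of every variable other than $A$. So
$$\theta:=\frac{1+(-1)^N\chi}{|\Omega|}$$
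is a probability function which agrees with the uniform one on the labels of any $N-1$ variables. Using $\theta$ in the construction therefore produces the same data.

The first two rules cancel, in $\sum(-1)^{\text{number of blocks}}$, all ordered partitions except those ending in $\{A\}$. By induction on $N$, this sum is $(-1)^N$. Hence
$$\theta(B=1)=\frac12-\frac1{|\Omega|}. \tag{7}$$

*Second part.* All $O(1)$ terms below are bounded independently of $m$ and $R$. Put $\delta_A:=1/(m\,r_A(L_A))$. The variable $A$ reports its label and $\hat W_A:=\delta_A\lfloor W_A/\delta_A\rfloor$. Let $X:=\sum_A\hat W_A$.

Let $A^*$ be the first variable, in some fixed order, with $D_A=U$. Then $\delta_{A^*}=1/(mR^B)$ is the largest of the $\delta_A$. Consider
$$\sum_A\mathbf 1[D_A=U]\,(X/\delta_A)^2 .$$
On expanding the square, each term involves at most three reports. Since $N-1\ge3$, this function is local. Under the generating distribution it is at most $N^3$, because $\sum_AW_A=0$ gives $|X|\le N\delta_{A^*}$. So every feasible $Q$ satisfies
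$$E_Q\big[(X/\delta_{A^*})^2\big]\le N^3 .$$

The integer $\lfloor X/\delta_{A^*}\rfloor$ thus has bounded second moment, and hence bounded entropy. Together with the labels and the other reports, it determines the report of $A^*$. The labels have bounded entropy too. Given its label, each other variable has at most $2/\delta_A$ possible reports. Therefore
$$H(Q)\le E_Q\sum_{A\ne A^*}\log\frac1{\delta_A}+O(1)=c-Q(B=1)\log R+O(1), \tag{8}$$
where $c:=\sum_AE\log(1/\delta_A)-\log m$ is the same for all feasible functions.

Now let $Q_\theta$ be the binned generating distribution with labels drawn from $\theta$. It is feasible. Any $N-1$ of the $W_A$ have a bounded joint density. So, given the labels, each combination of reports of the variables other than $A^*$ has probability at most a constant times $\prod_{A\ne A^*}\delta_A$. Hence
$$H(Q_\theta)\ge c-\theta(B=1)\log R-O(1). \tag{9}$$

The OBN has entropy at least $H(Q_\theta)$. Combining (7), (8) and (9), we obtain
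$$P^\dagger_{\mathrm{EW}_m}(B=1)\le\frac12-\frac1{|\Omega|}+\frac{O(1)}{\log R}.$$
Taking $R$ large proves the proposition. ■
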